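# A symmetry proof of FDR control for multi-weighted procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roquain and van de Wiel proved that, for independent $p$-values, the linear step-up and step-down procedures control the false discovery rate (FDR) with weights that depend on the number of rejections, provided that the thresholds are nondecreasing and the weights are suitably corrected. We give one short, self-contained proof of both results, including the sharper bound of their journal article. Each hypothesis is assigned the last level at which it could enter and still be rejected. The correction transfers the FDR to a set of non-rejected hypotheses, and these all have the same last level. In the step-up case, this holds by symmetry alone. No auxiliary procedure, shifted threshold collection or technical lemma is needed. Still under independence, the argument extends to step-up-down procedures and to heterogeneous null distributions.

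## 1 Introduction

### 1.1 Generalities

The linear step-up procedure of Benjamini and Hochberg [3] controls the FDR for independent $p$-values. It continues to do so when the $p$-values are divided by fixed weights of average one [8]. However, the most powerful weights depend on how many hypotheses will be rejected. For this reason, Roquain and van de Wiel [10] introduced *multi-weighted* procedures, which use a different weight vector for each possible rejection number.

Their main theorem says that, under independence and after a correction of the weights, the step-up and step-down versions both control the FDR. It appears as Theorems 3.1 and 3.2 of [10] and, with a sharper bound, as Theorem 4.1 of [11]. The present paper simplifies its proof. The separate results of [10] for dependent $p$-values are not considered here.

### 1.2 The problem of the random weights

The usual leave-one-out argument bounds the contribution of a true null $i$ by the mean of $\alpha w_i(k_i)/m$, where $k_i$ is a rejection number computed from the other $p$-values. The weights $w_i(k)$ sum to $m$ for each fixed $k$. But $k_i$ varies with $i$, so this normalization cannot be applied directly.

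In [10, 11], the two directions are handled separately. The step-up proof introduces a procedure with shifted thresholds, together with its restrictions to $m-1$ hypotheses, and compares them through a lemma. The step-down proof uses another family of restricted procedures, a second lemma, and a summation by parts adapted from [7].

The shortest earlier proof that we know of is due to Döhler, Durand and Roquain [6]. Their bounds for heterogeneous $p$-values give the theorem after a change of scale. Using a formula from [12], they avoid the summation by parts. They still make two parallel computations, each resting on its own lemma about leave-one-out procedures with shifted critical values.

### 1.3 Contributions of the paper

We define $k_i$ by the property that is needed: it is the last level at which hypothesis $i$ could enter and still be rejected. This definition is the same in both directions, and it has two benefits.

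- The bound on the contribution of hypothesis $i$ follows from monotonicity, in two lines that cover both procedures.
- The step-up value of $k_i$ never has to be computed. Hypotheses that enter at no level are interchangeable, so they have the same $k_i$. For the step-down procedure, inspection of the stopping level gives $k_i=|R|+1$ for every non-rejected hypothesis.

The comparison lemmas of the earlier proofs are thus no longer needed, and a single probability computation remains.

Two ingredients are borrowed. The combination of monotonicity and self-consistency, with the other $p$-values held fixed, comes from Blanchard and Roquain [4]; the index $k_i$ is also an analogue of the critical bid of auction theory [9]. Trading the correction factor for the probability of a large $p$-value is the device of [10], also used in [5, 6, 7]. Our contribution is to replace the comparison of auxiliary procedures by the above definition and a symmetry argument. Permutation invariance was used by Armstrong [1] for a different purpose, namely FDR control under arbitrary dependence for tests that are valid on average.

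Section 2 fixes the notation and Section 3 states the results, which are discussed in Section 4. The proofs are in Section 5 and rely on no outside result. The appendix shows that the step-down correction cannot be omitted.

## 2 Preliminaries

### 2.1 Setting

We observe $p$-values $p_1,\dots,p_m\in[0,1]$ and write $\mathcal H_0\subset\{1,\dots,m\}$ for the set of true nulls. A procedure returns a set $R$ of rejected indices, and

$$\mathrm{FDR}(R)=\mathbb E\left[\frac{|R\cap\mathcal H_0|}{|R|\vee1}\right].$$

We use two assumptions.

**(I)** For each $i\in\mathcal H_0$, $p_i$ is independent of $(p_j)_{j\ne i}$.

**(U)** For each $i\in\mathcal H_0$ and $u\in[0,1]$, $\mathbb P(p_i\le u)\le u$.

Both hold in the model of [10, 11], where the $p$-values are mutually independent and uniform under the null.

### 2.2 Step-up and step-down procedures

A *threshold collection* is a family of numbers $\Delta(i,r)\ge0$, $1\le i,r\le m$, nondecreasing in $r$. Put

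$$L(r)=\{i\mid p_i\le\Delta(i,r)\},\qquad L(0)=\emptyset,\qquad N(r)=|L(r)|.$$

A step-wise procedure rejects $R=L(\rho)$, for a stopping index $\rho\in\{0,\dots,m\}$ given by

$$\begin{aligned}
\rho&=\max\{r\mid N(r)\ge r\}&&\text{(step-up)},\\
\rho&=\max\{r\mid N(s)\ge s\text{ for all }s\le r\}&&\text{(step-down)}.
\end{aligned}$$

In both cases, $|R|=N(\rho)\ge\rho$.

### 2.3 Multi-weighted procedures

Fix $\alpha\in(0,1)$. A *weight matrix* $\mathbf W=(w_i(r))_{1\le i,r\le m}$ has nonnegative entries with $\sum_{i=1}^m w_i(r)=m$ for every $r$. As in [10], we require that

$$t_i(r):=\alpha w_i(r)\,r/m\quad\text{is nondecreasing in } r\text{, for every } i.\tag{1}$$

The corrected procedures of [10] use the threshold collections

$$\Delta(i,r)=\frac{t_i(r)}{1+t_i(m)}\ \ \text{(step-up)},\qquad
\Delta(i,r)=\frac{t_i(r)}{1+t_i(r)}\ \ \text{(step-down)}.\tag{2}$$

Equivalently, $w_i(r)$ is divided by $1+\alpha w_i(m)$ in the first case and by $1+\alpha w_i(r)r/m$ in the second. By (1), both collections are nondecreasing in $r$ and take values in $[0,1)$. We denote the two procedures by $\mathbf{LSU}(\widetilde{\mathbf W})$ and $\mathbf{LSD}(\widetilde{\mathbf W})$.

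## 3 FDR control for multi-weighted procedures

### 3.1 Step-up and step-down cases

**Theorem 3.1** (Roquain and van de Wiel [10, 11]). *Assume (I) and (U), and let $\mathbf W$ be a weight matrix satisfying (1). Then each of the procedures $R=\mathbf{LSU}(\widetilde{\mathbf W})$ and $R=\mathbf{LSD}(\widetilde{\mathbf W})$ satisfies*

$$\mathrm{FDR}(R)\le\frac\alpha m\max_{1\le k\le m}\sum_{i\in\mathcal H_0}w_i(k)\le\alpha.\tag{3}$$

The proof is in Section 5.1. If $\mathcal H_0$ is random and the assumptions hold conditionally on it, averaging (3) gives the random effects statement of [11].

The idea is as follows. Given the other $p$-values, the correction makes the chance of rejecting a true null $i$ at most $t_i(k_i)$ times the chance that $p_i$ is large. The FDR can therefore be charged to the hypotheses with large $p$-values. All of them have the same $k_i$, so their weights come from a single column of $\mathbf W$.

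### 3.2 Extension to step-up-down procedures

The simplification does not rely on the special form of (2). For $\lambda\in\{1,\dots,m\}$, the step-up-down procedure of order $\lambda$ (see [13, 4]) has stopping index

$$\rho=\begin{cases}\max\{r\ge\lambda\mid N(s)\ge s\text{ for all }\lambda\le s\le r\}&\text{if }N(\lambda)\ge\lambda,\\ \max\{r<\lambda\mid N(r)\ge r\}&\text{otherwise.}\end{cases}$$

The orders $\lambda=m$ and $\lambda=1$ give the step-up and step-down procedures, respectively.

**Proposition 3.2.** *Assume (I), and let $\Delta$ be any threshold collection. Suppose that $\mathbb P(p_i\le\Delta(i,r))\le g_i(r)<1$ for all $i\in\mathcal H_0$ and $1\le r\le m$. Then the step-up-down procedure $R$ of order $\lambda$ satisfies*

$$\mathrm{FDR}(R)\le\max_{1\le k\le m}\ \max_{\substack{B\subset\mathcal H_0\\|B|\le m-k+1}}\ \frac1k\sum_{i\in B}\frac{g_i(k)}{1-g_i(k\vee\lambda)}.\tag{4}$$

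The proof is in Section 5.2. For $\lambda\in\{1,m\}$, inequality (4) gives the two adaptive bounds of [6, Theorem 1].

Under (I), (U) and (1), we may also take

$$g_i(r)=\Delta(i,r)=\frac{t_i(r)}{1+t_i(r\vee\lambda)},$$

which is nondecreasing in $r$. The summands in (4) then equal $t_i(k)$. Hence (3) holds for every order $\lambda$, with a correction that interpolates between the two in (2).

## 4 Discussions and conclusion

### 4.1 Discussion: relation to the leave-one-out proofs

The index $k_i$ takes the same values as the leave-one-out rejection numbers of [10], increased by one. The saving comes from never having to establish or use this identification. In fact, the step-up part of Section 5.1 uses only four properties of the stopping index:

- it is a function of the counts $N(1),\dots,N(m)$;
- it is nondecreasing in these counts;
- it satisfies $N(\rho)\ge\rho$;
- it is positive when $N(1)\ge1$.

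With the step-up thresholds of (2), and under the assumptions of Theorem 3.1, the bound (3) therefore holds for every stopping index with these properties.

### 4.2 Conclusion

The two corrections have the same role: they move the FDR onto a set of hypotheses that share one column of the weight matrix. Neither can simply be dropped; see [10, Appendix B] for the step-up case and our appendix for the step-down case. Bounds for the uncorrected step-up rule are a different problem, studied in the language of compound $p$-values by Barber and Samworth [2].

## 5 Proofs

### 5.1 Proof of Theorem 3.1

Let $T_i$ be the first $r\in\{1,\dots,m\}$ such that $p_i\le\Delta(i,r)$, with $T_i=m+1$ if there is none. Then $L(r)=\{j\mid T_j\le r\}$, so the stopping index is a function $\rho(T)$ of $T=(T_1,\dots,T_m)$. Being defined from the counts $N(r)$, this function is symmetric and nonincreasing in each coordinate.

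Write $T^{i,k}$ for $T$ with its $i$-th coordinate replaced by $k$, and put

$$k_i=\max\{k\in\{1,\dots,m\}\mid\rho(T^{i,k})\ge k\}.$$

The value $k=1$ always qualifies, and $k_i$ depends only on $T_{-i}=(T_j)_{j\ne i}$.

*Step 1: rejected hypotheses.* If $i\in R$, then $T_i\le\rho(T)$, so $k=T_i$ qualifies. By monotonicity,

$$i\in R\quad\Longrightarrow\quad T_i\le k_i\quad\text{and}\quad|R|\ge\rho(T)\ge\rho(T^{i,k_i})\ge k_i.\tag{5}$$

*Step 2: the correction.* Put $\ell_i=m$ in the step-up case and $\ell_i=k_i$ in the step-down case, and let $A=\{i\mid T_i>\ell_i\}$. For $i\in\mathcal H_0$, assumptions (I) and (U), together with (2), give

$$\mathbb P(T_i\le k_i\mid T_{-i})\le\Delta(i,k_i)=t_i(k_i)\big(1-\Delta(i,\ell_i)\big)\le t_i(k_i)\,\mathbb P(i\in A\mid T_{-i}).$$

Combining this with (5),

$$\mathrm{FDR}(R)\le\sum_{i\in\mathcal H_0}\mathbb E\left[\frac{\mathbf 1\{T_i\le k_i\}}{k_i}\right]\le\frac\alpha m\,\mathbb E\left[\sum_{i\in\mathcal H_0\cap A}w_i(k_i)\right].\tag{6}$$

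*Step 3: $k_i$ is the same for all $i\in A$.* In the step-up case, any $i,j\in A$ have $T_i=T_j=m+1$. Thus $T^{i,k}$ is a permutation of $T^{j,k}$ for every $k$, and $k_i=k_j$.

In the step-down case, let $r=\rho(T)$ and $i\in A$. By (5), $i\notin R$, so $T_i>r$ and $r\le N(r)<m$. Replacing $T_i$ by $r+1$ preserves the counts up to level $r$ and makes the next count at least $N(r)+1\ge r+1$. Hence $k=r+1$ qualifies. Replacing $T_i$ by a larger value cannot raise $N(r+1)$, which is at most $r$, so no larger $k$ qualifies. Thus $k_i=r+1$.

By Step 3, the last sum in (6) never exceeds $\max_k\sum_{i\in\mathcal H_0}w_i(k)\le m$. This proves (3). ∎

### 5.2 Proof of Proposition 3.2

From the definition of the step-up-down index:

- for $k\le\lambda$, we have $\rho\ge k$ if and only if $N(s)\ge s$ for some $s\in\{k,\dots,\lambda\}$;
- for $k\ge\lambda$, we have $\rho\ge k$ if and only if $N(s)\ge s$ for all $s\in\{\lambda,\dots,k\}$.

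So $\rho$ has the four properties listed in Section 4.1. We may therefore define $T_i$ and $k_i$ as before, and (5) holds.

Let $A=\{i\mid T_i>k_i\vee\lambda\}$. For $i\in\mathcal H_0$, assumption (I) gives $\mathbb P(T_i\le k_i\mid T_{-i})\le g_i(k_i)$ and $\mathbb P(i\in A\mid T_{-i})\ge1-g_i(k_i\vee\lambda)$. As in Step 2,

$$\mathrm{FDR}(R)\le\mathbb E\left[\sum_{i\in\mathcal H_0\cap A}\frac1{k_i}\,\frac{g_i(k_i)}{1-g_i(k_i\vee\lambda)}\right].\tag{7}$$

Suppose that $A$ is nonempty and take $i\in A$. If $N(\lambda)\ge\lambda$, the step-down argument of Step 3 applies unchanged and gives $k_i=\rho(T)+1$.

If $N(\lambda)<\lambda$, recall that $T_i>\lambda$. Replacing $T_i$ by $k$ then turns $N(s)$ into $N(s)+\mathbf 1\{s\ge k\}$ for every $s\le\lambda$. By the two equivalences above, no $k>\lambda$ qualifies, and

$$k_i=\max\{s\in\{1,\dots,\lambda\}\mid N(s)\ge s-1\}.$$

In either case, the $k_i$, $i\in A$, have a common value $k$, and $N(k)\ge k-1$. Since $A$ is disjoint from $L(k)$, we get $|A|\le m-k+1$. The sum in (7) is therefore bounded by the right-hand side of (4). ∎

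## Appendix: the uncorrected step-down procedure

Lemma B.2 of [10] shows that, under independence, the step-down procedure with thresholds $t_i(r)$ controls the FDR when $m=2$ or when all nulls are true. This does not extend to $m=3$.

Take $\alpha\le1/2$ and $\mathcal H_0=\{1,2\}$. Let $p_1,p_2$ be independent and uniform, and let $p_3=0$. Choose the weight vectors $(3,0,0)$ for $r=1,2$ and $(2,1,0)$ for $r=3$. Then

$$t_1=(\alpha,2\alpha,2\alpha),\qquad t_2=(0,0,\alpha),\qquad t_3=(0,0,0),$$

so (1) holds. Almost surely, a false rejection occurs exactly when $p_1\le2\alpha$. On that event, the proportion of false rejections is $2/3$ if $p_2\le\alpha$ and $1/2$ otherwise. Therefore

$$\mathrm{FDR}=2\alpha\left(\frac{2\alpha}3+\frac{1-\alpha}2\right)=\alpha+\frac{\alpha^2}3>\alpha.$$
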